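# Integrated Communication and Multi-Target Detection at Unknown Ranges Under Unequal Error Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study integrated sensing and communication (ISAC) when each of $L$ range cells holds a binary state and every occupied cell returns a delayed copy of the codeword. Delays are integers, codes are non-adaptive, and the detector knows the message. We determine the optimal tradeoff between the data rate and the per-cell false alarm and missed detection exponents in two settings.

In the first setting, the scene is fixed for $n$ symbols and contains at most $K$ targets. The input alphabet is finite, and the echoes combine through an arbitrary, possibly nonlinear, channel that satisfies a mild regularity condition. For fixed $K$, $L\to\infty$ and $L=o(n)$, we obtain a single-letter formula. It shows that no waveform design improves on independent symbols with time sharing. The converse rests on Ramsey's theorem and the de Finetti–Ryll-Nardzewski theorem.

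In the second setting, the cells are occupied independently with probability $\gamma$ and are redrawn every $n$ symbols. The channels are Gaussian, with known gains bounded away from zero and infinity. We prove a sharp threshold at $L\sim n\log n/(2H_2(\gamma))$. Below it, one attains the capacity together with the exponents of the weakest target observed alone at a known range. Above it, no code makes both error probabilities vanish.

## I. Introduction

### A. Motivation

An ISAC transmitter uses one signal to carry data and to probe its surroundings. When the purpose of probing is to detect an obstacle, a missed detection and a false alarm have very different costs. Seo and Lim [1] treated the two errors separately and found their optimal tradeoff with the data rate, both for a fixed binary state and for an i.i.d. one. In their model the echo at time $i$ depends only on the symbol sent at time $i$. Detection performance therefore depends on a codeword only through its composition.

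A radar does not know where its targets are, and it usually faces several at once. A target at delay $\tau$ returns $x_{i-\tau}$, and the returns of different targets overlap. The order of the symbols now matters. For example, the all-one word is the best probing signal in the binary example of [1], [2], yet it says nothing about range. This dependence on order is the reason for radar waveform design, and it is a main source of doubt about using random data for sensing. Multi-target detection and intersymbol interference are both left open in [1].

Two questions follow. Can a code with carefully designed correlations achieve a better tradeoff than a random code? How crowded can a scene be before a data-bearing signal fails to resolve it?

### B. Main contribution

We attach a binary state to each of $L$ range cells and impose separate false alarm and missed detection constraints on every cell. As in [1], codes are non-adaptive and the detector knows the message.

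For a fixed scene with at most $K$ targets, Thm. 1 gives a single-letter rate-exponent region. It holds for finite input alphabets and any regular echo channel, when $K$ is fixed, $L\to\infty$ and $L=o(n)$. Symbols that are i.i.d. given a time-sharing variable are optimal, which answers the first question in the negative in this regime. The region can differ sharply from the known-range one. In the binary example of [1], [2], the tradeoff between rate and detection disappears. With a saturating detector, plain time division between sensing and communication becomes optimal as $K$ grows.

For i.i.d. scenes, Thm. 2 answers the second question for Gaussian channels with known, bounded and nonvanishing gains. A scene observed for $n$ samples can have nearly $n\log n/(2H_2(\gamma))$ cells, a fraction $\gamma$ of them occupied, with no loss in rate or in either exponent. The number of targets is then much larger than the number of samples. The constant is sharp. The main tool is a bound on the number of target patterns whose shifts are nearly linearly dependent.

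### C. Related works

The rate-exponent tradeoff for a fixed state was found in [2] for binary channels and in [4] for finitely many states. Unequal exponents, in the sense of Hoeffding [11], are treated in [1], [3], [5], and for quantum channels in [7]. The i.i.d. state model is studied in [1], [6]. In all of these works the state acts on the current input only. Ranging over a bosonic channel is modeled as a multiple hypothesis test in [8]. A separate literature compares modulation formats by their average correlation sidelobes [9], [10], which is a different objective from optimal error probabilities over all codes. Table I summarizes the closest results.

**Table I. Summary of related works**

| | State model | Echo depends on | Sensing metric |
|---|---|---|---|
| [2], [4] | Fixed | Current input | Minimax exponent |
| [1, Sec. III], [3], [5] | Fixed | Current input | Two exponents |
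| [1, Sec. IV] | i.i.d. | Current input | Two probabilities |
| Sec. III | Fixed, at most $K$ targets | Inputs at unknown delays | Two exponents |
| Sec. IV | i.i.d. over cells, Gaussian | Inputs at unknown delays | Two exponents |

The shifts of a codeword resemble a zero-rate code, whose reliability is due to Shannon, Gallager and Berlekamp [12]. Ramsey's theorem was used for zero-rate converses by Blinovsky [13] and by Bondaschi and Dalai [14], and we borrow that idea. The extraction of a spreadable sequence follows Brunel and Sucheston [15]. What is new here is that the mixing variable obtained in this way also bounds the data rate, so the code cannot use it to carry information.

Thm. 2 is related to multiuser detection. Tse and Verdú [17] showed that randomly spread CDMA has optimum asymptotic efficiency one at every fixed load. Sedaghat, Müller and Marvasti [18] extended this to order $n\log n$ users, the scale of the coin-weighing problem [19]. These results use matrices with independent entries. A radar has only one waveform, so its matrix is Toeplitz. Restricted isometry results for such matrices [20], [21] apply to scenes with fewer than $n$ targets.

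### D. Organization and notation

Sec. II states the problem. Secs. III and IV treat fixed and i.i.d. scenes, and Sec. V concludes.

Logarithms are natural. We write $H_2$ and $D_2$ for the binary entropy and divergence, $D(p\|q|\pi)$ for conditional divergence, and $[a:b]=\{a,\dots,b\}$. Codeword indices are taken modulo the code length.

## II. Problem Statement

A code consists of codewords, a decoder, and a detector that knows the transmitted codeword. The range cells are $\tau\in[0:L-1]$, where $L=L_n$. The state $S_\tau\in\{0,1\}$ indicates a target in cell $\tau$. We identify the scene $S$ with its set of occupied cells.

### A. Statement for a Fixed Scene

The code has length $n$, a finite input alphabet $\mathcal X$, and $\lceil e^{nR}\rceil$ codewords. The scene is an unknown set of at most $K$ cells, where $K\ge1$ is fixed. If $S=\{\tau_1<\dots<\tau_k\}$, the detector observes $Y^n$ with density
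$$
p_S(y^n|x^n)=\prod_{i=1}^n W_k(y_i\,|\,x_{i-\tau_1},\dots,x_{i-\tau_k}).
$$
The channels $W_0,\dots,W_K$ need not be linear, nor symmetric in their inputs. Thus a near target may shadow a far one. When $L=o(n)$, the cyclic indexing can be realized by a cyclic prefix of negligible length.

We assume that the finitely many densities $W_k(\cdot|x^k)$ are strictly positive, and that any two of them, $W$ and $W'$, satisfy
$$
\int W^{1-u}(W')^{u}<\infty\quad\text{for all real }u. \tag{1}
$$
This covers finite channels with positive entries and additive Gaussian noise.

The receiver observes $\tilde Y^n$ through a discrete memoryless channel from a finite family $\mathcal V$. The scene selects this channel by an arbitrary rule, under which each member of $\mathcal V$ occurs. Let $P_e^{(n)}$ be the largest average decoding error probability over $\mathcal V$.

**Definition 1.** The false alarm and missed detection probabilities are
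$$
P_{\sf FA}^{(n)}=\max_{m,\ \tau,\ S\not\ni\tau}\mathsf P[\hat S_\tau=1\,|\,m,S],\qquad
P_{\sf MD}^{(n)}=\max_{m,\ \tau,\ S\ni\tau}\mathsf P[\hat S_\tau=0\,|\,m,S],
$$
where $m$ is the message.

A tuple $(R,E_{\sf FA},E_{\sf MD})$ is achievable if some sequence of codes has $P_e^{(n)}\to0$ and
$$
\liminf_{n}-\tfrac1n\log P_{\sf FA}^{(n)}\ge E_{\sf FA},\qquad
\liminf_{n}-\tfrac1n\log P_{\sf MD}^{(n)}\ge E_{\sf MD}. \tag{2}
$$
The region $\mathcal R$ is the closure of the set of achievable tuples. We consider $R\ge0$ and $E_{\sf FA},E_{\sf MD}>0$ throughout, since a constant decision handles a zero exponent.

### B. Statement for i.i.d. Scenes

The code has length $N=N_n$ and $\lceil e^{NR}\rceil$ real codewords, each satisfying $\sum_i x_i^2\le NP$. Time is divided into $N/n$ dwells of $n$ symbols. We assume that $n$ divides $N$, that $N\ge n+L-1$, and that $\log N=o(n)$.

The state $S_{b,\tau}$ of cell $\tau$ in dwell $b$ is $\mathrm{Bern}(\gamma)$, independently over $b$ and $\tau$, for a fixed $\gamma\in(0,1)$. For $i$ in dwell $b$,
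$$
\tilde Y_i=x_i+\tilde Z_i,\qquad Y_i=\sum_{\tau=0}^{L-1}h_\tau S_{b,\tau}\,x_{i-\tau}+Z_i, \tag{3}
$$
with i.i.d. $\mathcal N(0,1)$ noises. The real gains are known. They satisfy $\min_\tau|h_\tau|=h$ and $\max_\tau|h_\tau|\le\bar h$ for constants $0<h\le\bar h$.

**Definition 2.** For i.i.d. scenes,
$$
P_{\sf FA}^{(n)}=\max_{m,b,\tau}\mathsf P[\hat S_{b,\tau}=1\,|\,m,S_{b,\tau}=0],\qquad
P_{\sf MD}^{(n)}=\max_{m,b,\tau}\mathsf P[\hat S_{b,\tau}=0\,|\,m,S_{b,\tau}=1].
$$

Achievability and $\mathcal R$ are again defined by $P_e^{(n)}\to0$ and (2), so the exponents are normalized by the dwell length. With $L=1$, the sensing channel (3) covers both models of [1]: the state is fixed if $N=n$, and changes every symbol if $n=1$.

## III. Tradeoff for a Fixed Scene

Two scenes together occupy at most $2K$ cells, so their relative position is described by a pair in
$$
\mathcal P=\{(A,B):\ A,B\subseteq[1:2K],\ |A|,|B|\le K,\ B\not\subseteq A\}.
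$$
Let $W_A(y|x^{2K})=W_{|A|}(y|(x_k)_{k\in A})$, with the inputs listed in increasing order of $k$. Let $W_{A,B,u}(\cdot|x^{2K})$ be the density proportional to $W_A^{1-u}W_B^{u}$.

**Theorem 1.** *In the model of Sec. II-A, let $L\to\infty$ and $L=o(n)$. A tuple $(R,E_{\sf FA},E_{\sf MD})$ with positive exponents belongs to $\mathcal R$ if and only if there is a pmf $p(q)p(x|q)$ with the following two properties. First,*
$$
R\le\min_{V\in\mathcal V}I(X;\tilde Y_V|Q), \tag{4}
$$
*where $\tilde Y_V$ is the output of $V$ with input $X$. Second, for every $(A,B)\in\mathcal P$ there is $u\in[0,1]$ such that*
$$
E_{\sf FA}\le D(W_{A,B,u}\|W_A|\pi),\qquad E_{\sf MD}\le D(W_{A,B,u}\|W_B|\pi), \tag{5}
$$
*where*
$$
\pi(x^{2K})=\sum_q p(q)\prod_{k=1}^{2K}p(x_k|q).
$$
*It suffices that $Q$ take $\binom{2K+|\mathcal X|-1}{2K}+|\mathcal V|$ values. The exponents are attained by declaring $\hat S_\tau=1$ if and only if*
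$$
\max_{S\ni\tau}p_S(y^n|x^n)\ \ge\ e^{n(E_{\sf FA}-E_{\sf MD})}\max_{S\not\ni\tau}p_S(y^n|x^n). \tag{6}
$$

**Remark 1.** The pair $(\emptyset,\{1\})$ gives the exponent constraints of [1, Thm. 1]. The remaining pairs account for masking and for range errors. A target placed in the wrong cell causes both a false alarm and a missed detection.

**Remark 2.** The parameter $u$ may depend on $(A,B)$, but the single threshold in (6) serves all pairs. Since $\pi$ is not linear in the input distribution, $Q$ cannot be dropped in general; see Sec. III-D.

The converse gives no useful rate of convergence in $L$. For a class of channels that contains all our examples, a direct argument does. It is given in the Appendix.

**Proposition 1.** *Suppose that each $W_k$ is symmetric in its inputs, and that for all $(A,B)\in\mathcal P$ and $u\in[0,1]$,*
$$
-\log\int W_A^{1-u}W_B^u=\phi(u)\,d_{A,B}(x^{2K}),
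$$
*where $\phi$ is continuous and positive on $(0,1)$, and $0\le d_{A,B}\le d_{\max}$. Let $L\ge2K$ be fixed. Then every achievable tuple with positive exponents satisfies, for some $p(q)p(x|q)$ and some $u$,*
$$
R\le\min_V I(X;\tilde Y_V|Q)+\frac{|\mathcal X|\log(L+1)}{L},
$$
$$
(1-u)E_{\sf FA}+uE_{\sf MD}\le\phi(u)\Big(\min_{\mathcal P}\mathsf E_\pi[d_{A,B}]+\frac{2K^2d_{\max}}{L}\Big).
$$

The achievability proof below also applies to fixed $L\ge2K$. For these channels, waveform design can therefore gain only $O(\log L/L)$.

### A. Preliminaries

Let $z$ range over a finite set, and let $p_0(\cdot|z)$ and $p_1(\cdot|z)$ be positive densities satisfying (1). Put $p_u\propto p_0^{1-u}p_1^u$ and
$$
\mu(u|\pi)=-\sum_z\pi(z)\log\int p_0^{1-u}(\cdot|z)\,p_1^u(\cdot|z).
$$
Substituting the definition of $p_u$ gives
$$
\mu(u|\pi)=(1-u)D(p_u\|p_0|\pi)+uD(p_u\|p_1|\pi). \tag{7}
$$
By (1), these quantities are continuous in $(u,\pi)$, and the log-likelihood ratios have finite variance under $p_u$. We need the following standard form of Hoeffding's tradeoff [11].

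**Lemma 1.** *Let $E_0,E_1>0$.*

*(a) Suppose that positive densities $P_0,P_1$ satisfy $\int P_0^{1-u}P_1^u\le e^{-n[(1-u)E_0+uE_1-\delta]}$ for some $u\in[0,1]$. Then the event $\mathcal A=\{P_1\ge e^{n(E_0-E_1)}P_0\}$ satisfies*
$$
P_0(\mathcal A)\le e^{-n(E_0-\delta)},\qquad P_1(\mathcal A^c)\le e^{-n(E_1-\delta)}.
$$

*(b) Suppose that the type of $z^n$ tends to $\pi$. Suppose also that some tests between $\prod_i p_0(\cdot|z_i)$ and $\prod_i p_1(\cdot|z_i)$ have error exponents at least $E_0$ and $E_1$ under the respective hypotheses. Then, for some $u\in[0,1]$,*
$$
E_0\le D(p_u\|p_0|\pi),\qquad E_1\le D(p_u\|p_1|\pi).
$$

*Proof.* For (a), apply Markov's inequality to $(P_1/P_0)^u$ under $P_0$, and to $(P_0/P_1)^{1-u}$ under $P_1$.

For (b), fix $u$. Under $\prod_ip_u(\cdot|z_i)$, one of the two decisions has probability at least $1/2$ for infinitely many $n$. Suppose it is decision $1$. By Chebyshev's inequality, $\frac1n\sum_i\log(p_u/p_0)$ tends to $D(p_u\|p_0|\pi)$ in probability. A change of measure shows that, for every $\delta>0$, decision $1$ has probability at least $(\frac12-o(1))e^{-n(D(p_u\|p_0|\pi)+\delta)}$ under hypothesis $0$ along these $n$. This gives the first inequality. Decision $0$ gives the second in the same way.

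The sets of $u$ on which the two inequalities hold are thus closed and cover $[0,1]$. The first excludes $u=0$ and the second excludes $u=1$, so both are nonempty. Since $[0,1]$ is connected, they intersect. ∎

### B. Achievability Proof

Fix $p(q)p(x|q)$ satisfying (5), with $Q$ taking values in a finite set $\mathcal Q$. Fix a rate strictly below the bound in (4), or use a single codeword if that bound is zero.

Divide the block into consecutive segments of lengths $np(q)+O(1)$. Draw all symbols of all codewords independently, using $p(x|q)$ in segment $q$. By the random coding theorem for compound channels with coded time sharing [22], the expected decoding error tends to zero for every $V\in\mathcal V$.

Fix delays $\tau_1<\dots<\tau_{2K}<L$, and let $\hat\pi$ be the joint type of $(x_{i-\tau_1},\dots,x_{i-\tau_{2K}})$ over $i\in[1:n]$. For all but at most $|\mathcal Q|L$ values of $i$, these positions lie in one segment. Since $L=o(n)$, the mean of $\hat\pi$ tends to $\pi$, uniformly in the delays.

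Changing one symbol changes each entry of $\hat\pi$ by at most $2K/n$. By McDiarmid's inequality, an entry deviates from its mean by more than $n^{-1/4}$ with probability at most $2e^{-\sqrt n/(2K^2)}$. There are at most $(n|\mathcal X|)^{2K}$ choices of delays and entry. Hence the expected fraction of codewords with any such deviation tends to zero.

Choose a codebook for which this fraction and the decoding errors both vanish, and delete the deviating codewords. The rate is asymptotically unchanged. Now $\hat\pi\to\pi$ uniformly over all codewords and all delays.

Let $S$ and $S'$ be scenes with $\tau\in S'\setminus S$. Extend $S\cup S'$ to $2K$ cells $\tau_1<\dots<\tau_{2K}$. Then $S$ and $S'$ correspond to a pair $(A,B)\in\mathcal P$. Take $p_0=W_A$, $p_1=W_B$, and $u$ as in (5). By (7),
$$
\int p_S^{1-u}p_{S'}^u=e^{-n\mu(u|\hat\pi)}\le e^{-n[(1-u)E_{\sf FA}+uE_{\sf MD}-\delta_n]},
$$
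where $\delta_n\to0$ uniformly.

Consider the rule (6). If the true scene $S$ does not contain $\tau$, a false alarm requires $p_{S'}\ge e^{n(E_{\sf FA}-E_{\sf MD})}p_S$ for some $S'\ni\tau$. If the true scene $S'$ contains $\tau$, a missed detection requires the opposite strict inequality for some $S\not\ni\tau$. There are at most $(L+1)^K$ scenes, so Lemma 1(a) gives
$$
P_{\sf FA}^{(n)}\le(L+1)^Ke^{-n(E_{\sf FA}-\delta_n)},\qquad
P_{\sf MD}^{(n)}\le(L+1)^Ke^{-n(E_{\sf MD}-\delta_n)}.
$$
This proves achievability. ∎

### C. Converse Proof

We use two classical results.

- **Ramsey's theorem** [23]. If the $r$-element subsets of the nonnegative integers are colored with finitely many colors, then some infinite set has all its $r$-element subsets of one color.
- **The de Finetti–Ryll-Nardzewski theorem** [16, Thm. 1.1]. Let $X_1,X_2,\dots$ take values in a finite set. Suppose that $(X_{k_1},\dots,X_{k_r})$ has the law of $(X_1,\dots,X_r)$ whenever $k_1<\dots<k_r$. Then there is a random pmf $\mathbf P$ given which the $X_k$ are i.i.d. with law $\mathbf P$.

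Let $(R,E_{\sf FA},E_{\sf MD})$ be achievable, with positive exponents.

**Step 1: A stationary limit of the code.** By Markov's inequality, at least half of the messages have decoding error at most $2|\mathcal V|P_e^{(n)}$ under every $V\in\mathcal V$. Keep only these.

Let $I$ be uniform on $[1:n]$. Call the law of $(x_I,x_{I-1},\dots,x_{I-r+1})$ the $r$-type of $x^n$. For $r_n=\lceil\log\log n\rceil$, the number of $r_n$-types is at most $(n+1)^{|\mathcal X|^{r_n}}=e^{o(n)}$. So there is a subcode of rate $R-o(1)$, with vanishing decoding error, whose codewords share one $r_n$-type.

Pass to a subsequence along which the $r$-type of the subcode converges for every fixed $r$. The limits are consistent and shift invariant. They define a stationary process $(\bar X_\tau)_{\tau\ge0}$, in which $\bar X_\tau$ plays the role of $x_{I-\tau}$.

**Step 2: Constraints on the limit.** Fix $V\in\mathcal V$ and integers $0\le\tau_1<\dots<\tau_r$. Send a uniformly chosen codeword of the subcode through $V$. Fano's inequality gives
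$$
n(R-o(1))\le H(\tilde Y^n)-\sum_iH(\tilde Y_i|X_i).
$$
Expand $H(\tilde Y^n)$ by the chain rule. For $\tau_r<i\le n$, bound the term at position $i-\tau_1$ by conditioning only on the earlier positions $i-\tau_2,\dots,i-\tau_r$. Bound each of the other $\tau_r$ terms by $\log|\tilde{\mathcal Y}|$. By concavity of conditional entropy,
$$
H(\tilde Y^n)\le nH(\tilde Y_{I-\tau_1}|\tilde Y_{I-\tau_2},\dots,\tilde Y_{I-\tau_r})+\tau_r\log|\tilde{\mathcal Y}|.
$$
Let $(\bar Y_\tau)$ be the output of $V$ with input $(\bar X_\tau)$. In the limit we obtain
$$
R\le H(\bar Y_{\tau_1}|\bar Y_{\tau_2},\dots,\bar Y_{\tau_r})-H(\bar Y_{\tau_1}|\bar X_{\tau_1}). \tag{8}
$$

Next fix $\tau_1<\dots<\tau_{2K}$, which are valid cells for large $n$. Fix $(A,B)\in\mathcal P$, an index $j\in B\setminus A$, and any codeword of the subcode. The decision $\hat S_{\tau_j}$ is a test between the scenes $\{\tau_k:k\in A\}$ and $\{\tau_k:k\in B\}$. Its error probabilities are at most $P_{\sf FA}^{(n)}$ and $P_{\sf MD}^{(n)}$. Lemma 1(b), with $z_i=(x_{i-\tau_1},\dots,x_{i-\tau_{2K}})$, shows that
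$$
\text{(5) holds for some }u,\text{ with }\pi\text{ the law of }(\bar X_{\tau_1},\dots,\bar X_{\tau_{2K}}). \tag{9}
$$

**Step 3: Choice of the delays.** For each $r$, partition the pmfs on $\mathcal X^r$ into finitely many sets of total variation diameter at most $1/r$. Color $\{\tau_1<\dots<\tau_r\}$ by the set that contains the law of $(\bar X_{\tau_1},\dots,\bar X_{\tau_r})$. Ramsey's theorem gives an infinite monochromatic set $\mathcal M_r$. Let $\pi_r$ be the law that corresponds to its $r$ smallest elements.

Take any $k\le r$ of these elements and append $r-k$ larger elements of $\mathcal M_r$. The resulting $r$-tuple has a law within $1/r$ of $\pi_r$. Hence the marginal of $\pi_r$ on any $k$ increasing coordinates is within $1/r$ of its marginal on the first $k$.

Pass to a subsequence of $r$ along which every finite marginal of $\pi_r$ converges. The limit is the law of a sequence $X_1,X_2,\dots$ that satisfies the hypothesis of the de Finetti–Ryll-Nardzewski theorem. So the $X_k$ are i.i.d. given a random pmf $\mathbf P$.

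Conditions (8) and (9) are closed conditions on finite marginals; for (9) this uses the compactness of $[0,1]$. They therefore hold for $(X_k)$ with $\tau_k=k$. In particular, (5) holds with
$$
\pi=\mathsf E[\mathbf P^{\otimes2K}].
$$

**Step 4: The mixing variable carries no data.** Let $\tilde Y_k$ be the output of $V$ with input $X_k$. Given $\mathbf P$, these outputs are i.i.d. with law $\mathbf PV$. By the strong law of large numbers, $\mathbf PV$ is almost surely a function of $(\tilde Y_2,\tilde Y_3,\dots)$. Martingale convergence then gives
$$
\lim_{r\to\infty}H(\tilde Y_1|\tilde Y_2,\dots,\tilde Y_r)=H(\tilde Y_1|\tilde Y_2,\tilde Y_3,\dots)\le\mathsf E[H(\mathbf PV)].
$$
With (8), this yields $R\le\mathsf E[I(\mathbf P,V)]$ for every $V\in\mathcal V$. This is (4) with $Q=\mathbf P$.

Finally, $\pi(x^{2K})$ depends only on the type of $x^{2K}$. Thus $\pi$ and the $|\mathcal V|$ mutual informations are determined by the means of $\binom{2K+|\mathcal X|-1}{2K}-1+|\mathcal V|$ continuous functions of $\mathbf P$. Carathéodory's theorem replaces $\mathbf P$ by a variable with the stated number of values.

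With this cardinality bound, the set described in the theorem is closed among tuples with positive exponents. The converse therefore extends to the closure $\mathcal R$. ∎

### D. Examples

**Binary channel.** Let the data channel be binary symmetric with crossover probability $p<1/2$, and let
$$
Y_i=\bigoplus_{\tau\in S}x_{i-\tau}\oplus Z_i,\qquad Z_i\sim\mathrm{Bern}(\epsilon),\quad0<\epsilon<\tfrac12 .
$$
For $L=1$ this is the binary example of [1], [2]. Let $\theta$ be the minimum over $\mathcal P$ of the probability, under $\pi$, that the two noiseless echoes differ. Then (5) reduces to
$$
E_{\sf FA}\le\theta D_2(\epsilon_u\|\epsilon),\qquad E_{\sf MD}\le\theta D_2(\epsilon_u\|1-\epsilon), \tag{10}
$$
for some $u$, where
$$
\epsilon_u=\frac{\epsilon^{1-u}(1-\epsilon)^u}{\epsilon^{1-u}(1-\epsilon)^u+\epsilon^u(1-\epsilon)^{1-u}} .
$$

Write $T=p(1|Q)$. The pair $(\{1\},\{2\})$ gives $\theta\le\mathsf E[2T(1-T)]\le1/2$. The uniform input gives exactly $1/2$ for every pair, and it also achieves the capacity $C=\log2-H_2(p)$. So for every $K$, the region is $R\le C$ together with (10) at $\theta=1/2$.

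At a known range, $\theta$ can be raised toward $1$ by giving up rate [1], [2]. That tradeoff disappears when the range is unknown.

**Saturating channel.** Now replace the modulo-2 sum of the returns by their logical OR, and let $K\ge2$. The region is given by (10) and
$$
R\le\mathsf E[H_2(T*p)]-H_2(p),\qquad\theta\le\mathsf E[T(1-T)^{K-1}], \tag{11}
$$
over random variables $T\in[0,1/2]$. Here $t*p=t(1-p)+(1-t)p$.

For the converse, take $A=[1:K-1]$ and $B=[1:K]$. Replacing $T$ by $\min(T,1/2)$ does not decrease either bound. For achievability, put $a=|A\cap B|$, $b=|B\setminus A|\ge1$ and $c=|A\setminus B|$. Given $T=t$, the echoes differ with probability
$$
(1-t)^{a+c}\big(1-(1-t)^b\big)+(1-t)^{a+b}\big(1-(1-t)^c\big).
$$
This is at least $t(1-t)^{K-1}$ if $c=0$. It is at least $2t(1-t)^K\ge t(1-t)^{K-1}$ if $c\ge1$ and $t\le1/2$.

The largest value of $\theta$ is $\theta_K=\frac1K(1-\frac1K)^{K-1}\ge1/(eK)$. Let $K\to\infty$. For $t\le K^{-1/2}$, the rate is at most $H_2(K^{-1/2})\to0$. For $t>K^{-1/2}$,
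$$
\frac{t(1-t)^{K-1}}{\theta_K}\le eK\,e^{-(K-1)/\sqrt K}\to0.
$$
Hence (11) implies $R/C+\theta/\theta_K\le1+o(1)$. Time division between $t=1/2$ and $t=1/K$ attains $R/C+\theta/\theta_K\ge1$, so it is asymptotically optimal. With a constant $Q$, at least one of the two ratios tends to zero.

**Gaussian echo with a finite constellation.** Let $\mathcal X\subset\mathbb R$ and $Y_i=h\sum_{\tau\in S}x_{i-\tau}+Z_i$, with $Z_i\sim\mathcal N(0,1)$. With $b$ and $c$ as above, the mean squared difference of the noiseless echoes is
$$
h^2\Big((b-c)^2\,\mathsf E\big[\mathsf E[X|Q]^2\big]+(b+c)\,\mathsf E[\mathrm{Var}(X|Q)]\Big).
$$
Its minimum is attained at $(b,c)=(1,0)$ or $(1,1)$. Removing $Q$ decreases neither this minimum nor the rate. So for every $K$, the region is the union over $p_X$ of
$$
R\le\min_VI(p_X,V),\qquad
\big(\sqrt{E_{\sf FA}}+\sqrt{E_{\sf MD}}\big)^2\le\frac{h^2}{2}\min\{\mathsf E[X^2],\,2\,\mathrm{Var}(X)\}.
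$$

## IV. Tradeoff for i.i.d. Scenes

The last region does not depend on $K$. This suggests that a linear Gaussian echo can accommodate a growing number of targets. The next theorem determines how many. Define the load
$$
\rho_n=\frac{2L\,H_2(\gamma)}{n\log n}.
$$

**Theorem 2.** *Consider the model of Sec. II-B.*

*(i) If $\limsup_n\rho_n<1$, a tuple with positive exponents belongs to $\mathcal R$ if and only if*
$$
R\le\tfrac12\log(1+P),\qquad\sqrt{E_{\sf FA}}+\sqrt{E_{\sf MD}}\le h\sqrt{P/2}. \tag{12}
$$

*(ii) If $\liminf_n\rho_n>1$, every sequence of codes, of any rate, has $\liminf_n\big(P_{\sf FA}^{(n)}+P_{\sf MD}^{(n)}\big)>0$.*

*(iii) If $\limsup_n\frac{2L\log3}{n\log n}<1$, the region is still (12) when the error probabilities are maximized over the states of all other cells, rather than averaged over them.*

**Remark 3.** Region (12) is the region found in [1] for one target of gain $h$ at a known range. The threshold does not depend on the rate, the power or the gains. In particular, even a dedicated radar waveform cannot resolve more cells, to first order, than a capacity-achieving code.

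**Remark 4.** Part (iii) covers every target pattern whenever $L=O(n)$. Its constant matches the one obtained in [18] for independent Gaussian spreading sequences.

### A. Preliminaries

Write $\ell=\log n$. In this subsection and the next, $L=O(n\ell)$ and $n$ is large.

Fix a dwell, and let $\mathbf T$ be the $n\times L$ matrix with entries $x_{i-\tau}$. The noiseless echoes of two scenes differ by $\mathbf Td$, where $d$ belongs to
$$
\mathcal D=\prod_{\tau=0}^{L-1}\{0,h_\tau,-h_\tau\}.
$$
Every $d\in\mathcal D$ satisfies $\|d\|^2\le\Delta:=n\ell^2$.

Extend $d$ by zeros, and let $G_m=G_m(d)$ be the $m\times m$ Toeplitz matrix with entries $\sum_\tau d_\tau d_{\tau+j-k}$. Then $a^{\mathsf T}G_ma=\|a*d\|^2$, where $*$ now denotes convolution. If the symbols are i.i.d. $\mathcal N(0,P')$, then $\mathbf Td\sim\mathcal N(0,P'G_n)$, because $N\ge n+L-1$. Hence
$$
\mathsf E\,e^{-t\|\mathbf Td\|^2}=\det(I+2tP'G_n)^{-1/2},\qquad t>0. \tag{13}
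$$

For a matrix with independent entries, $G_n$ would be replaced by $\|d\|^2I$. Here $G_n$ can have many small eigenvalues even when $d$ has large weight. The main task is to show that this is rare.

For $\lambda>0$, define the regularized prediction error
$$
\sigma_m=\min_{a=(1,a_1,\dots,a_m)}\Big\{\|a*d\|^2+\lambda\sum_{j=1}^ma_j^2\Big\}.
$$
The Schur complement of the trailing $m\times m$ block of $\lambda I+G_{m+1}$ is $\lambda+\sigma_m$. This gives the classical identity
$$
\det(\lambda I+G_m)=\prod_{j=0}^{m-1}(\lambda+\sigma_j). \tag{14}
$$
The sequence $\sigma_j$ is nonincreasing. If $d\ne0$, the first nonzero entry of $a*d$ equals that of $d$, so $\sigma_j\ge h^2$. Consequently,
$$
\sigma_m\le\det(\lambda I+G_m)^{1/m},\qquad
\det(I+G_m/\lambda)\ge(1+h^2/\lambda)^m\quad(d\ne0). \tag{15}
$$

**Lemma 2.** *Fix $\eta\in(0,1)$. For all large $n$ and all $1\le m\le n$, the number of $d\in\mathcal D$ for which $G_m(d)$ has at least $\eta m$ eigenvalues not exceeding $n^{1-\eta}$ is at most*
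$$
\exp\Big(\frac n\ell+\frac{4m}{\eta}\log\ell\Big).
$$

*Proof.* Take $\lambda=\Delta\ell^{-6/\eta}$, so that $n^{1-\eta}\le\lambda\le\Delta$.

We first show that each such $d$ is well predicted by a linear filter. Let $k=\lceil\eta m\rceil$. The $k$ smallest eigenvalues of $\lambda I+G_m$ are at most $2\lambda$. The others have sum at most $2\Delta m$. By the inequality of arithmetic and geometric means, their product is at most
$$
\Big(\frac{2\Delta m}{m-k}\Big)^{m-k}\le e^k(2\Delta)^{m-k},
$$
where the left side is read as $1$ if $k=m$. Then (15) gives
$$
\sigma_m\le2e\Delta(\lambda/\Delta)^{\eta}\le6n\ell^{-4}. \tag{16}
$$

Next we show that one filter predicts few patterns. Put $\beta=8\ell/h^2$. For any real $y$, at most one $v\in\{0,\pm h_\tau\}$ satisfies $|v-y|<h/2$. Therefore $\sum_ve^{-\beta(v-y)^2}\le1+2n^{-2}$.

Fix $a=(1,a_1,\dots,a_m)$. The entry $(a*d)_\tau$ is $d_\tau$ plus a function of the earlier entries of $d$. Drop the entries of $a*d$ with index at least $L$, and sum successively over $d_{L-1},\dots,d_0$. This gives
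$$
\sum_{d\in\mathcal D}e^{-\beta\|a*d\|^2}\le(1+2n^{-2})^L\le2. \tag{17}
$$

Finally, average (17) over i.i.d. coefficients $a_j\sim\mathcal N(0,1/(2\beta\lambda))$. Completing the square in the Gaussian integral yields
$$
\sum_{d\in\mathcal D}\det\big(I+G_m(d)/\lambda\big)^{-1/2}\,e^{-\beta\sigma_m(d)}\le2. \tag{18}
$$
For every $d$, the trace bound gives $\det(I+G_m/\lambda)\le(1+\Delta/\lambda)^m\le\ell^{8m/\eta}$. By (16), each pattern being counted contributes at least $\ell^{-4m/\eta}\exp(-48n\ell^{-3}/h^2)$ to (18). The claim follows, since $2\exp(48n\ell^{-3}/h^2)\le e^{n/\ell}$ for large $n$. ∎

### B. Achievability Proof

Take a tuple with positive exponents that satisfies (12) strictly. Choose $P'<P$ and $r\in(0,1)$ such that
$$
R<\tfrac12\log(1+P'),\qquad\big(\sqrt{E_{\sf FA}}+\sqrt{E_{\sf MD}}\big)^2\le rP'h^2/2. \tag{19}
$$
Choose $\eta\in(0,1/2]$ with $\limsup_n\rho_n+\eta<(1-\eta)^2$. Choose a constant $c$ so large that the noise vector of a dwell satisfies
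$$
\mathsf P[\|Z^n\|^2>cn/4]\le e^{-n(E_{\sf FA}+E_{\sf MD})}.
$$
Draw all code symbols i.i.d. from $\mathcal N(0,P')$.

**Typical scenes.** Let $\mathcal T$ be the set of $s\in\{0,1\}^L$ with $-\log\mathsf P[S=s]\le LH_2(\gamma)+\eta n\ell/2$. Then
$$
|\mathcal T|\le e^{(\rho_n+\eta)n\ell/2},\qquad\mathsf P[S\notin\mathcal T]\le e^{-\Omega(n\ell)}. \tag{20}
$$
The second bound follows from Hoeffding's inequality and $L=O(n\ell)$.

**Three classes of differences.** Let $\nu(d)$ be the number of eigenvalues of $G_n(d)$ above $n^{1-\eta}$, and let $m_0=\lceil n/\sqrt\ell\rceil$. Partition the nonzero elements of $\mathcal D$ into
$$
\mathcal D_1=\{\nu\le m_0\},\qquad\mathcal D_2=\{m_0<\nu\le(1-\eta)n\},\qquad\mathcal D_3=\{\nu>(1-\eta)n\}.
$$

If $d\in\mathcal D_1$, Cauchy's interlacing theorem shows that the principal submatrix $G_{2m_0}$ has at most $m_0$ eigenvalues above $n^{1-\eta}$. Apply Lemma 2 with $m=2m_0$ for $\mathcal D_1$, and with $m=n$ for $\mathcal D_2$. This gives
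$$
|\mathcal D_1|\le e^{o(n)},\qquad|\mathcal D_2|\le e^{O(n\log\ell)}. \tag{21}
$$

We need two lower tail bounds. First, use (13) and (15) with $1+2tP'h^2=1/r$. For every $d\ne0$, Markov's inequality gives
$$
\mathsf P[\|\mathbf Td\|^2\le rnP'h^2]\le e^{-\frac n2(r-1-\log r)}. \tag{22}
$$
Second, use (13) with $2tP'=1$. This gives
$$
\mathsf P[\|\mathbf Td\|^2\le cn]\le\exp\Big(\frac{cn}{2P'}-\frac{(1-\eta)\,\nu(d)\,\ell}{2}\Big). \tag{23}
$$

For scenes $s,s'$, write $d(s,s')=(h_\tau(s'_\tau-s_\tau))_\tau$. Call $s$ *confusable* if some $s'\in\mathcal T$ has $d(s,s')\in\mathcal D_2\cup\mathcal D_3$ and $\|\mathbf Td(s,s')\|^2\le cn$. Fix $s$. By (20), (21) and (23), the probability over the codeword that $s$ is confusable is at most
$$
e^{O(n\log\ell)-n\sqrt\ell/4}+e^{O(n)+[\rho_n+\eta-(1-\eta)^2]n\ell/2}\le e^{-n\sqrt\ell/5}. \tag{24}
$$

**Choice of the code.** Call a codeword *good* if it meets the power constraint and the following hold in every dwell:

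1. $\|\mathbf Td\|^2\ge rnP'h^2$ for all $d\in\mathcal D_1$.
2. The random scene is confusable with probability at most $e^{-n\sqrt\ell/10}$.

In a given dwell, condition 1 fails with probability $e^{-\Omega(n)}$, by (21) and (22). Condition 2 fails with probability at most $e^{-n\sqrt\ell/10}$, by (24) and Markov's inequality. There are $e^{o(n)}$ dwells, so a random codeword is good with probability tending to one.

By the Gaussian random coding theorem and (19), some codebook has vanishing decoding error and a vanishing fraction of codewords that are not good. Delete those codewords.

**Detection.** Given the samples $y$ of a dwell, form the list
$$
\mathcal L=\big\{s\in\mathcal T:\ \|y-\mathbf T(h_\tau s_\tau)_\tau\|^2\le cn/4\big\}.
$$
Apply the rule (6) with both maxima restricted to $\mathcal L$. An empty maximum is zero.

Exclude three events: the true scene $s$ is not in $\mathcal T$, it is confusable, or $\|Z^n\|^2>cn/4$. Their total probability is $O(e^{-n(E_{\sf FA}+E_{\sf MD})})$. Conditioning on the state of one cell increases this by a factor of at most $1/\min(\gamma,1-\gamma)$.

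Outside these events, $s\in\mathcal L$. By the triangle inequality, any other $s'\in\mathcal L$ has $\|\mathbf Td(s,s')\|^2\le cn$. Since $s$ is not confusable, $d(s,s')\in\mathcal D_1$. So the competitors of $s$ lie in a set of at most $|\mathcal D_1|$ scenes that does not depend on the noise.

Put $u=\sqrt{E_{\sf FA}}/(\sqrt{E_{\sf FA}}+\sqrt{E_{\sf MD}})$. For each such competitor, condition 1 and (19) give
$$
-\frac1n\log\int p_s^{1-u}p_{s'}^u=\frac{u(1-u)\|\mathbf Td(s,s')\|^2}{2n}\ge(1-u)E_{\sf FA}+uE_{\sf MD}.
$$
The same holds with $s$ and $s'$ exchanged. As in Sec. III-B, an error at a cell requires a pairwise error against one competitor. By Lemma 1(a),
$$
P_{\sf FA}^{(n)}\le(|\mathcal D_1|+O(1))\,e^{-nE_{\sf FA}},\qquad
P_{\sf MD}^{(n)}\le(|\mathcal D_1|+O(1))\,e^{-nE_{\sf MD}}.
$$
Together with (21), this proves achievability in (i).

For (iii), take $\mathcal T=\{0,1\}^L$ and choose $\eta\le1/2$ with $\limsup_n2L\log3/(n\ell)<(1-\eta)^2$. Sum (23) over all of $\mathcal D_2\cup\mathcal D_3$, using $|\mathcal D_3|\le3^L$. As in (24), with probability at least $1-e^{-n\sqrt\ell/5}$ no scene at all is confusable. Use this event in place of condition 2. The detection analysis then applies to every scene. ∎

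### C. Converse Proof

The rate bound in (12) is the capacity of the data channel.

For the exponents, fix a codeword and a cell $\tau$ with $|h_\tau|=h$. As the dwell varies, the windows of $n$ symbols returned by this cell partition the codeword. So in some dwell the window has energy at most $nP$.

Reveal all other states to the detector. It then faces a test between two Gaussian vectors with identity covariance, whose means are at distance at most $h\sqrt{nP}$. Let $\bar\Phi$ be the standard normal tail function. The Neyman–Pearson lemma gives
$$
\bar\Phi^{-1}(P_{\sf FA}^{(n)})+\bar\Phi^{-1}(P_{\sf MD}^{(n)})\le h\sqrt{nP}.
$$
Since $\bar\Phi^{-1}(\varepsilon)\sim\sqrt{2\log(1/\varepsilon)}$ as $\varepsilon\to0$, this yields (12). Worst-case error probabilities dominate averaged ones, so the bound also holds in (iii).

For (ii), we use the entropy argument familiar from coin weighing [19]. Suppose that $\varepsilon_n=P_{\sf FA}^{(n)}+P_{\sf MD}^{(n)}\to0$ along a subsequence, and fix a codeword. The squared Frobenius norms of the matrices $\mathbf T$ sum to at most $LNP$ over the dwells. So some dwell $b$ has $\|\mathbf T\|_F^2\le LnP$.

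The noiseless echo in that dwell has total variance at most $\bar h^2LnP$. The samples of the other dwells are independent of its scene $S_b$ and of its samples. Fano's inequality for each cell and the Gaussian entropy bound therefore give
$$
L\big(H_2(\gamma)-H_2(\varepsilon_n)\big)\le I(S_b;Y^N)\le\frac n2\log(1+\bar h^2PL). \tag{25}
$$

By hypothesis, $L\ge(1+\delta)n\ell/(2H_2(\gamma))$ for some $\delta>0$ and all large $n$. The function $L/\log(1+\bar h^2PL)$ is increasing in $L$, so it is at least $(1+\delta-o(1))\,n/(2H_2(\gamma))$. This contradicts (25). ∎

## V. Conclusion

We determined the tradeoff among rate, false alarms and missed detections for targets at unknown integer delays, with non-adaptive codes and a detector that knows the message. For a bounded number of targets and a growing, sublinear number of cells, the region has a single-letter form, and independent symbols with time sharing attain it. For Gaussian echoes with known gains, a capacity-achieving code retains the single-target exponents up to the largest scene that any waveform can resolve, to first order.

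Several questions remain. The detector of Sec. IV searches over all typical scenes, and we do not know an efficient substitute. For worst-case scenes, Thm. 2(iii) gives the constant $\log3$, while Thm. 2(ii) with $\gamma=1/2$ gives $\log2$, and the true threshold is open. Our results also do not cover fractional delays, Doppler shifts, unknown gains, or targets that create multipath on the data link.

## Appendix: Proof of Prop. 1

Step 1 and inequality (8) of Sec. III-C hold for any $L$. Statement (9) holds whenever all the delays are smaller than $L$.

Let $Q$ be the type of $(\bar X_0,\dots,\bar X_{L-1})$, and let $J$ be uniform on $[0:L-1]$ and independent of everything else. Put $X=\bar X_J$, so that $p(x|Q)=Q(x)$. By stationarity and the chain rule,
$$
H(\bar Y_0|\bar Y_1,\dots,\bar Y_{L-1})\le\frac1LH(\bar Y_0,\dots,\bar Y_{L-1})\le\frac{H(Q)}{L}+H(\bar Y_J|Q).
$$
Since $H(Q)\le|\mathcal X|\log(L+1)$, the rate bound follows from (8).

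Let $\psi$ be the minimum of $[(1-u)E_{\sf FA}+uE_{\sf MD}]/\phi(u)$ over those $u$ with $\phi(u)>0$. By (7) and (9),
$$
\psi\le\mathsf E\big[d_{A,B}(\bar X_{\tau_1},\dots,\bar X_{\tau_{2K}})\big]
$$
for every $(A,B)\in\mathcal P$ and all increasing delays smaller than $L$. By symmetry of the channels, the same holds for distinct delays in any order.

Average over a uniformly random tuple of distinct delays. Given the window, this samples $2K$ of its symbols without replacement. Sampling with replacement gives the law $\pi$, and the two laws differ in total variation by at most $\binom{2K}{2}/L\le2K^2/L$. Hence
$$
\psi\le\mathsf E_\pi[d_{A,B}]+\frac{2K^2d_{\max}}{L}
$$
for every pair, which is the second bound. ∎
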